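\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Adaptive Longitudinal Platooning With Concurrent Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note simplifies the proof of a platooning theorem of Wen, Liu, Wang and Baldi. The theorem concerns a linear vehicle model with an unknown powertrain time constant, estimated from current data and a finite set of exact stored samples. It states that the spacing error tends to zero, and that the estimate tends to the true constant if one stored regressor value is non-zero. We obtain both conclusions at once by showing that one scalar function and its derivative are integrable. The proof keeps the original Lyapunov identity, but needs no case distinction on the data, no Barbalat's lemma, no bound on the regressor and no exponential comparison estimate. As a result, the input of the preceding vehicle need only be locally integrable instead of bounded.
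\end{abstract}

\begin{IEEEkeywords}
Longitudinal platooning, adaptive control, concurrent learning, disturbance decoupling.
\end{IEEEkeywords}

\section{Introduction}

In Cooperative Adaptive Cruise Control (CACC), a vehicle regulates its distance to the vehicle ahead by combining its own measurements with communicated data. When the vehicle model is known, feedback can make the spacing error independent of the input of the predecessor, a property called disturbance decoupling~\cite{WB}. When the powertrain time constant is unknown, Model Reference Adaptive Control (MRAC) recovers this property asymptotically~\cite{Liu}. Identifying the constant with MRAC, however, generally calls for persistent excitation. Concurrent Learning (CL)~\cite{CJ} replaces that requirement by a rank condition on stored data.

Wen, Liu, Wang and Baldi~\cite{Wen} brought CL to this setting. Their main result~\cite[Thm.~2]{Wen} states that, for bounded predecessor inputs, the spacing error converges to zero whatever samples are stored, and that one non-zero sample makes the estimate converge to the true value. The closest other proof we know is that of~\cite[Thm.~1]{Wen2}. Both start from the same Lyapunov identity and then need two separate arguments. If some sample is non-zero, eigenvalue bounds turn the identity into an exponential decay estimate. If all samples vanish, the standard MRAC analysis~\cite[Thm.~1]{Wen} takes over: the closed-loop signals are bounded one after another, so that Barbalat's lemma applies to the tracking error.

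The contribution of this note is to replace these two arguments by a single shorter one. The Lyapunov identity makes the tracking error square integrable. Since the control does not appear in the derivative of the spacing error, \emph{that derivative is square integrable too}, and the regressor never has to be estimated. Weighting the Lyapunov function by the sum of the squared samples then lets one limit deliver both conclusions. For the model and the exact data of~\cite{Wen}, this proves Theorems~1 and~2 of that paper together, for every locally integrable predecessor input.

The design and the Lyapunov identity are taken from~\cite{Wen}, and the decoupling of the reference model from~\cite{WB,Liu}. The closing step, that an integrable function with integrable derivative tends to zero, is classical; see~\cite[Fact~4]{Teel}, the square integrable version in~\cite[p.~237]{DV}, and~\cite{FW} for the relation to Barbalat's lemma. All the facts we use from these works are proved below.

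Section~II fixes the model and Section~III recalls the MRAC design. Section~IV states and proves the theorem, and Section~V concludes.

\section{Control Problem Statement}

A predecessor $p$ and a follower $f$ have positions $s_i$, velocities $v_i$ and accelerations $a_i$ governed by
\begin{equation}\label{vehicle}
\dot s_i=v_i,\quad \dot v_i=a_i,\quad \tau_i\dot a_i=-a_i+u_i,\quad i\in\{p,f\},
\end{equation}
with unknown constants $\tau_i>0$. The input $u_p$ is locally integrable on $[0,\infty)$, so that $a_p$ is continuous. Given a time headway $h>0$, the spacing error is $e_f=s_p-s_f-hv_f$ and the relative velocity is $\nu_f=v_p-v_f$. The state $x=[e_f\ \nu_f\ a_f]^\top$ obeys
\begin{equation}\label{plant}
\dot e_f=\nu_f-ha_f,\quad \dot\nu_f=a_p-a_f,\quad \tau_f\dot a_f=-a_f+u_f.
\end{equation}

\textbf{Control Problem:} Without knowledge of $\tau_p$ and $\tau_f$, choose $u_f$ so that $e_f(t)\to0$ as $t\to\infty$ for every such $u_p$.

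\begin{remark}[Scope]
For bounded $u_p$, this is the objective in~\cite[Thm.~2]{Wen}. String stability, which~\cite{Wen} treats by reference to earlier work, is not part of that theorem and is not studied here.
\end{remark}

We write $\mathcal L_1$ and $\mathcal L_2$ for the integrable and the square integrable functions on $[0,\infty)$.

\section{Indirect MRAC Design for Platooning}

The design of~\cite{Wen} uses constants $\theta_1,\theta_2,\tau_{\bar f}>0$ and the regressor
\begin{equation}\label{phi}
\phi(x,a_p)=\frac{\theta_1e_f+\theta_2(\nu_f-ha_f)}{\tau_{\bar f}}+\frac{a_p-a_f}{h}.
\end{equation}
Without arguments, $\phi$ means $\phi(x(t),a_p(t))$.

\subsection{First Step: The Reference Model}

A virtual follower with state $\bar x=[e_{\bar f}\ \nu_{\bar f}\ a_{\bar f}]^\top$ is defined by
\begin{equation}\label{reference}
\dot e_{\bar f}=\nu_{\bar f}-ha_{\bar f},\quad
\dot\nu_{\bar f}=a_p-a_{\bar f},\quad
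\dot a_{\bar f}=\phi(\bar x,a_p).
\end{equation}
This is the linear system $\dot{\bar x}=\bar A\bar x+\bar Ga_p$ of~\cite{Wen}. When the first equation is differentiated, $a_p$ cancels:
\begin{equation}\label{oscillator}
\ddot e_{\bar f}=a_p-a_{\bar f}-h\phi(\bar x,a_p)
=-\frac{h}{\tau_{\bar f}}\bigl(\theta_1e_{\bar f}+\theta_2\dot e_{\bar f}\bigr).
\end{equation}
This is an unforced damped oscillator, so $e_{\bar f}$ and $\dot e_{\bar f}$ decay exponentially, whatever $a_p$ is.

We also have $h\dot\nu_{\bar f}=-\nu_{\bar f}+\dot e_{\bar f}+ha_p$. In the coordinates $(e_{\bar f},\dot e_{\bar f},\nu_{\bar f})$, the matrix $\bar A$ is therefore block triangular, with the oscillator and $-1/h$ on its diagonal. Hence $\bar A$ is Hurwitz. Fix any $Q=Q^\top>0$ and let $P=P^\top>0$ solve $\bar A^\top P+P\bar A=-Q$.

\subsection{Second Step: The Adaptive Controller}

Given an estimate $\hat\tau_f(t)$ of $\tau_f$, the follower applies
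\begin{equation}\label{controller}
u_f=a_f+\hat\tau_f\phi.
\end{equation}
Put $\tilde x=x-\bar x$ and $\tilde\tau_f=\hat\tau_f-\tau_f$. The last equation of~\eqref{plant} becomes $\dot a_f=\phi+\tilde\tau_f\phi/\tau_f$. Subtracting~\eqref{reference} from~\eqref{plant} gives
\begin{equation}\label{error}
\dot{\tilde x}=\bar A\tilde x+\tilde B\,\frac{\tilde\tau_f}{\tau_f}\,\phi,
\qquad \tilde B=[0\ 0\ 1]^\top.
\end{equation}

\section{Concurrent Learning Analysis for Platooning}

Let $\phi_0,\dots,\phi_k$ be fixed stored values of the regressor, and let $\gamma_1,\gamma_2>0$. The adaptive law of~\cite{Wen} is
\begin{equation}\label{law}
\dot{\hat\tau}_f=-\gamma_1\tilde B^\top P\tilde x\,\phi-\gamma_2\sum_{j=0}^k\phi_j\bar\epsilon_j,
\quad
\bar\epsilon_j(t)=\frac{\tilde\tau_f(t)}{\tau_f}\phi_j.
\end{equation}

\begin{remark}[Meaning of the residuals]
The residual $\bar\epsilon_j$ is the mismatch term of~\eqref{error}, evaluated at the stored sample with the \emph{current} estimate. This is how it enters the proof of~\cite[Thm.~2]{Wen}. It can be computed without $\tau_f$: as in~\cite[Eq.~(17)]{Wen2}, a sample taken at a time $t_j$ with $\hat\tau_f(t_j)\ne0$ gives
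\[
\bar\epsilon_j(t)=\hat\tau_f(t)\,\dot a_f(t_j)/\hat\tau_f(t_j)-\phi_j.
\]
The residuals cannot be read as frozen numbers. Under that reading, $a_p\equiv0$ and $x(0)=\bar x(0)=0$ would make $\hat\tau_f$ affine in $t$, and a wrong initial estimate could not converge to $\tau_f$.
\end{remark}

We can now state the result.

\begin{theorem}\label{main}
Let $u_p$ be locally integrable, for instance bounded. For all initial conditions, the closed loop of the vehicles~\eqref{vehicle}, the reference model~\eqref{reference}, the controller~\eqref{controller} and the adaptive law~\eqref{law} has a unique solution on $[0,\infty)$, and $e_f(t)\to0$ as $t\to\infty$. If $\phi_j\ne0$ for some $j$, then also $\hat\tau_f(t)\to\tau_f$ and $\tilde x(t)\to0$.
\end{theorem}

\begin{proof}
Set
\[
\Omega=\sum_{j=0}^k\phi_j^2\ge0,\qquad
V=\frac12\tilde x^\top P\tilde x+\frac{\tilde\tau_f^2}{2\gamma_1\tau_f}.
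\]
By~\eqref{error} and~\eqref{law},
\begin{align}
\dot V&=-\frac12\tilde x^\top Q\tilde x
+\frac{\tilde\tau_f}{\tau_f}\Bigl(\tilde B^\top P\tilde x\,\phi+\frac{\dot{\hat\tau}_f}{\gamma_1}\Bigr)\notag\\
&=-\frac12\tilde x^\top Q\tilde x-\frac{\gamma_2}{\gamma_1\tau_f^2}\,\Omega\tilde\tau_f^2.\label{identity}
\end{align}
The right-hand sides of~\eqref{error} and~\eqref{law} are continuous in $t$ and polynomial in $(\tilde x,\tilde\tau_f)$, and $V\le V(0)$ excludes finite escape. So the solution is unique and global.

Since $V\ge0\ge\dot V$, we have $\int_0^\infty|\dot V|\,dt\le V(0)$. By~\eqref{identity}, both $\|\tilde x\|^2$ and $\Omega\tilde\tau_f^2$ are then in $\mathcal L_1$, and hence so is $\Omega V$. Next, the first equations of~\eqref{plant} and~\eqref{reference} give
\begin{equation}\label{key}
e_f=e_{\bar f}+[1\ \ 0\ \ 0]\,\tilde x,\qquad
\dot e_f=\dot e_{\bar f}+[0\ \ 1\ \ {-h}]\,\tilde x,
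\end{equation}
so $e_f,\dot e_f\in\mathcal L_2$ by~\eqref{oscillator}. Therefore
\[
g=e_f^2+\Omega V\qquad\text{and}\qquad \dot g=2e_f\dot e_f+\Omega\dot V
\]
are both in $\mathcal L_1$. As $\dot g$ is integrable, $g(t)=g(0)+\int_0^t\dot g$ has a limit. As $g$ is integrable, the limit is zero. Thus $e_f\to0$ and $\Omega V\to0$. When $\Omega>0$, the latter says that $\tilde\tau_f\to0$ and $\tilde x\to0$.
\end{proof}

Theorem~\ref{main} contains~\cite[Thm.~2]{Wen}. It also contains~\cite[Thm.~1]{Wen}, because~\eqref{law} is the standard MRAC law when all $\phi_j$ vanish.

\begin{remark}[Comparison with the earlier proofs]
The proofs in~\cite{Wen,Wen2} agree with ours up to~\eqref{identity}. For $\Omega=0$, they pass through $\tilde x\to0$. This requires control of $\dot{\tilde x}$, which contains $\phi$, and so leads to successive bounds on $a_p$, $\bar x$, $x$ and $\dot{\tilde x}$, followed by Barbalat's lemma. For $\Omega>0$, they compare $V$ and $\dot V$ with $\|\tilde x\|^2+\tilde\tau_f^2$, derive $\dot V\le-cV$ for some $c>0$, and invoke a Lyapunov stability theorem. Both branches are replaced here by~\eqref{key}, which does not contain $\phi$, and the fundamental theorem of calculus.

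The earlier arguments do yield two facts that lie outside the statement of~\cite[Thm.~2]{Wen} and that we do not reprove. These are an exponential rate when $\Omega>0$, and $\tilde x\to0$ when $\Omega=0$ and $u_p$ is bounded.
\end{remark}

\begin{remark}[Longer platoons]
The input~\eqref{controller} is continuous on $[0,\infty)$, so it is an admissible predecessor input for the next vehicle. By induction, Theorem~\ref{main} applies to every follower using this design in a finite platoon whose leader has a locally integrable input. No bounds have to be passed along the string.
\end{remark}

\section{Conclusions}

Both conclusions of the platooning theorem of~\cite{Wen} follow from the integrability of $e_f^2+\Omega V$ and of its derivative. The regressor cancels in the Lyapunov identity and is absent from the derivative of the spacing error. For this reason, neither the regressor nor the predecessor input has to be bounded.

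\begin{thebibliography}{9}

\bibitem{WB}
P.~Wijnbergen and B.~Besselink, ``Existence of decentralized controllers for vehicle platoons: On the role of spacing policies and available measurements,'' \emph{Systems \& Control Letters}, vol.~145, p.~104796, 2020.

\bibitem{Liu}
D.~Liu, B.~Besselink, S.~Baldi, W.~Yu, and H.~L. Trentelman, ``An adaptive disturbance decoupling perspective to longitudinal platooning,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~668--673, 2022.

\bibitem{CJ}
G.~Chowdhary and E.~Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{49th IEEE Conference on Decision and Control}, 2010, pp.~3674--3679.

\bibitem{Wen}
Q.~Wen, D.~Liu, J.~Wang, and S.~Baldi, ``An adaptive longitudinal platooning design based on concurrent learning,'' arXiv:2608.06840, 2026.

\bibitem{Wen2}
Q.~Wen, S.~Baldi, J.~Wang, W.~Yu, and D.~Liu, ``Correct online estimation of the powertrain time constants in adaptive vehicular platooning,'' arXiv:2608.06835, 2026.

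\bibitem{Teel}
A.~R. Teel, ``Asymptotic convergence from $\mathcal L_p$ stability,'' \emph{IEEE Transactions on Automatic Control}, vol.~44, no.~11, pp.~2169--2170, 1999.

\bibitem{DV}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. New York: Academic Press, 1975.

\bibitem{FW}
B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' \emph{The American Mathematical Monthly}, vol.~123, pp.~825--830, 2016.

\end{thebibliography}

\end{document}
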